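# A short proof of a corrected limit theorem for supervised structural learning of semiparametric regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Lin, Liu, Ma, Wei and Li estimate a multi-index regression on latent factors by a penalized kernel likelihood. Their main theorem gives the index estimator a normal limit, with a covariance described as the one available when the conditional density is known. We show that this statement cannot be proved at full strength, because no estimator satisfies it in every model allowed by its conditions. We then give a short proof of a corrected theorem for a trimmed and localized version of their estimator. If the trimming is removed slowly enough, the limiting covariance is the semiparametric bound for observed factors. The original bandwidth range and the rate $\sqrt n/p\to0$ are kept. We add separated loading eigenvalues, smooth positive densities on a known product support, a compact parameter set and a $C^3$ kernel. We also require either a larger penalty weight or a tighter localization.

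*Key words and phrases:* Coupling; Efficient score; Kernel likelihood; Latent factors; Sufficient dimension reduction.

## 1 Introduction

In an eQTL study, a gene expression is regressed on many correlated genetic variants. Fan et al. [1] handled covariates of this kind by extracting principal components and then applying sliced inverse regression. Jiang et al. [2] made the second stage semiparametric. Liu et al. [3] let the response influence the factors, and their Theorem 2 asserts asymptotic normality and efficiency of the resulting index estimator.

For observed covariates, Delecroix et al. [4] studied the single-index kernel likelihood, and Ma and Zhu [5] found the efficient score of the multi-index model. That score centers the covariates at their conditional mean given the indices. The covariance in [3] omits the centering. We show that the theorem of [3] is false for this reason, and also because it allows tied eigenvalues. **We therefore prove a corrected theorem, not the printed one.**

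The supplement to [3] starts from joint estimating equations for the loadings, factors and indices. We avoid that system through three observations. First, on compact sets, the factors contaminated by their leading estimation error can be coupled to an error-free sample. Second, one stability inequality handles both the remaining principal component error and the supervision. Finally, an exact identity expresses the bias of the kernel score as a product of two small errors. No result of [3] is used.

Section 2 gives the model and the original claim, and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Model and Estimation

Let $(y_i,h_i,u_i)$, $i\le n$, be i.i.d., with $u_i$ independent of $(y_i,h_i)$. We observe $y_i$ and $x_i\in\mathbb R^p$, where
$$x_i=Bh_i+u_i,\qquad y_i\mid h_i\sim f(\cdot\mid\beta_*h_i),\qquad Eh_i=0,\quad Eh_ih_i^T=I_q .$$
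The law $P$ of $(y,h)$ is fixed, while $p$, $B$ and the law of $u$ depend on $n$. Write $\beta_\theta=(I_d,\theta)$ and $\beta_*=\beta_{\theta_*}$, and split $h=(h^{(1)},h^{(2)})$ accordingly. Set $\operatorname{vecl}\beta_\theta=\operatorname{vec}\theta$. The matrices $X,H,U$ have rows $x_i^T,h_i^T,u_i^T$.

In [3] the true values satisfy $H_0^TH_0/n=I_q$ exactly, with $B_0^TB_0$ diagonal and decreasing. An i.i.d. sample with a density satisfies this only after a change of coordinates. Let $\hat\Sigma=H^TH/n$, and let $O$ be the orthogonal matrix of ordered eigenvectors of $\hat\Sigma^{1/2}B^TB\hat\Sigma^{1/2}$, with nonnegative diagonal. Put
$$R_n=O^T\hat\Sigma^{-1/2},\quad H_0=HR_n^T,\quad B_0=BR_n^{-1},\quad \theta_0=\vartheta(R_n),\quad\beta_0=\beta_{\theta_0},\tag{1}$$
where $\beta_{\vartheta(R)}$ has the same row space as $\beta_*R^{-1}$.

The estimator of [3] maximizes
$$\sum_i\log\hat f(y_i\mid\beta z_i)-w\|X-ZA^T\|_F^2\tag{2}$$
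over $\beta$, normalized factors $Z$ and loadings $A$. Here $\hat f$ is a kernel conditional density estimate with bandwidths $b_y$ and $b$. The claim is
$$\sqrt n\operatorname{vecl}(\hat\beta-\beta_0)\to N(0,T_0^{-1}).\tag{3}$$

Let $v=\beta_*h$, $s=\nabla_v\log f(y\mid v)$ and $\xi=h^{(2)}-E(h^{(2)}\mid v)$. With $x^{\otimes2}=xx^T$, define
$$T=E\{\operatorname{vec}(sh^{(2)T})^{\otimes2}\},\qquad S=\operatorname{vec}(s\xi^T),\qquad \mathcal I=E(S^{\otimes2}).$$
As printed, $T_0$ is the second moment of the derivative of the known-$f$ score. Remark 1 of [3] indicates that the known-$f$ information $T$ is meant. The efficient score for unknown $f$ and observed $h$ is $S$ [5, equation (2.2)], so the bound in that model is $\mathcal I^{-1}$.

## 3 Implementation

The bandwidth conditions of [3] force a kernel of order $r>(d+3)/2$. Such a kernel takes negative values, so the logarithms in (2) need not exist. We therefore trim and localize.

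### 3.1 Trimming

Let $y$ and $h$ take values in known open sets $\mathcal Y$ and $\mathcal H$, possibly the whole spaces. For integers $a$, choose smooth $[0,1]$-valued functions $\omega_a$ and $\chi_a$ with compact supports in $\mathcal Y$ and $\mathcal H$. They increase to 1 on these sets, and $\chi_a=1$ on the support of $\chi_{a-1}$. We usually drop the subscript $a$.

Let $K_{b_y}$ and $\mathcal K_b$ be the rescaled kernel and its $d$-fold product version. For a candidate matrix $Z$ with rows $z_j^T$, put
$$\hat g(y,v)=\frac1n\sum_j\chi(z_j)K_{b_y}(y_j-y)\mathcal K_b(\beta_\theta z_j-v),\qquad \hat\pi(v)=\int\omega(y)\hat g(y,v)\,dy,\qquad \hat f=\hat g/\hat\pi .$$

Fix a smooth nondecreasing $\phi$ equal to 0 below 1 and to 1 above 2. We use a pilot weight, indexed by $\circ$, and weights indexed by $d\times(q-d)$ matrices $\gamma$:
$$\rho_\circ=\chi_{a-1},\qquad \rho_\gamma=\phi(a\ell_\gamma),\qquad \ell_\gamma(h)=\int\chi(h^{(1)}+\gamma t,h^{(2)}-t)\,dt .$$
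Note that $\rho_\gamma(h)$ depends only on $\beta_\gamma h$. For either kind of weight, let
$$\varpi_\gamma(y,h)=\omega(y)\chi(h)\rho_\gamma(h),\qquad L_\gamma(\theta,Z)=\frac1n\sum_i\varpi_\gamma(y_i,z_i)\log\hat f(y_i\mid\beta_\theta z_i).$$
With all cutoffs replaced by 1, $nL_\gamma$ is the first term of (2). Trimming along a preliminary index is a device from the single-index literature [6, 7].

### 3.2 A Two-Step Estimator

Write $\|Z\|_n=n^{-1/2}\|Z\|_F$. Let $\tilde H/\sqrt n$ contain the top $q$ eigenvectors of $XX^T$. As usual in factor analysis, results are stated with its column signs matched to those of $H_0$.

1. Let $(\hat B,\hat H,\bar\theta)$ maximize $nL_\circ(\theta,Z)-w\|X-ZA^T\|_F^2$ over $(A,Z,\theta)$. The constraints are $\theta\in\Theta$, $Z^TZ/n=I_q$, $A^TA$ diagonal and nonincreasing, and $\|Z-\tilde H\|_n\le\tau_n$.
2. Let $\hat\theta$ maximize $L_{\bar\theta}(\theta,\hat H)$ over $\|\theta-\bar\theta\|_F\le n^{-1/4}$, and set $\hat\beta=\beta_{\hat\theta}$.

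Any measurable choice of maximizers is allowed.

## 4 Theoretical Properties

Condition (C2) of [3] asks that the densities of $h$ and $v$ be bounded away from zero. This is impossible on a whole Euclidean space, so it must mean either on their supports or on compact sets. In the next result, the factors may be i.i.d. or standardized within the sample, as in the simulations of [3].

**Proposition 1.**

*(a) Under either reading of (C2), there are two models with fixed $\beta_0$ that satisfy the conditions of [3], such that no estimator is consistent in both.*

*(b) Under the compact-set reading, there is a family of models satisfying those conditions, with distinct limiting eigenvalues of $B^TB/p$, such that no estimator satisfies (3) throughout the family. This holds for the printed $T_0$ and for $T_0=T$, and for both a fixed target and the target (1).*

For the positive results we assume the following.

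**(D1)** $E|h|^4<\infty$, $Eu=0$, $\operatorname{cov}(u)$ is diagonal, and $Eu_{ij}^4$ is uniformly bounded. The matrix $\Sigma_p=B^TB/p$ is diagonal and tends to $\operatorname{diag}(\sigma_1,\dots,\sigma_q)$, where $\sigma_1>\dots>\sigma_q>0$.

**(D2)** $K$ is a compactly supported $C^3$ kernel of order $r$. The density $\pi_h(h)$ and $f(y\mid\beta_*h)$ are positive and $C^{r+1}$ on $\mathcal Y\times\mathcal H$. Their product $m(y,h)$ is bounded.

**(D3)** $\Theta$ is compact with $\theta_*$ in its interior, $E|s|<\infty$, and $T$ is finite and nonsingular.

**(D4)** $\sqrt n/p\to0$, $b+b_y=o(n^{-1/(4r)})$, and $b_yb^{d+2}\sqrt n/\log^2n\to\infty$.

**(D5)** $w>0$, $0<\tau_n\le n^{-1/4}$, and either $wp/\sqrt n\to\infty$ or $\sqrt n\,\tau_n\to0$.

The rates in (D4) are exactly those of [3]. The first alternative in (D5) includes every constant weight, such as the Gaussian likelihood weight.

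**Theorem 1.** *Under (D1)–(D5), for each sufficiently large fixed $a$, the estimator exists with probability tending to one. Moreover, $\bar\theta-\theta_0=o_p(n^{-1/4})$ and $\hat\beta-\beta_0=o_p(1)$.*

**Theorem 2.** *Under (D1)–(D5), for each sufficiently large fixed $a$,*
$$\sqrt n\operatorname{vecl}(\hat\beta-\beta_0)\to N(0,\Omega_a),$$
*and $\Omega_a\to\mathcal I^{-1}$ as $a\to\infty$. There is also a sequence $a_n^*\to\infty$ such that, whenever $a=a_n\to\infty$ with $a_n\le a_n^*$,*
$$\sqrt n\operatorname{vecl}(\hat\beta-\beta_0)\to N(0,\mathcal I^{-1}).$$

**Remark 1.** Since $y$ and $h$ are independent given $v$,
$$T-\mathcal I=E\big[\operatorname{vec}\{sE(h^{(2)}\mid v)^T\}^{\otimes2}\big].$$
So the intended covariance of [3] agrees with ours exactly when $sE(h^{(2)}\mid v)^T=0$ almost surely.

The two also differ under the support reading of (C2). Take $y=h_1+h_2+\epsilon$ with standard normal $\epsilon$, and let $h$ be uniform on a standardized square with a side parallel to $(1,1)$. Then $T^{-1}=1$ and $\mathcal I^{-1}=2$.

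## 5 Discussion

Proposition 1 shows why the covariance must change and why an eigenvalue condition is needed. We do not claim that our other additions are necessary. In particular, [3] assumes only $wp\to\infty$, and we cover that whole range only with the radius $\tau_n=o(n^{-1/2})$, which may bind. The sequence $a_n^*$ depends on the model and tuning, and we give no rate for it. We prove no limit theorem for the untrimmed iteration of [3].

In the other direction, we need neither the eighth moments, the central limit condition (A3), nor the unique-root condition of [3]. Our comparison with the original proof concerns its method, as we have not examined its supplement in full.

## Appendix A: Notations

Put $V=b_yb^d$ and $\eta=\{\log n/(nV)\}^{1/2}$. Condition (D4) gives $r\ge3$ and
$$b^{-3}\le(b^2V)^{-1}=o(\sqrt n),\qquad \eta/b+b^r+b_y^r=o(n^{-1/4}),\qquad \eta/b^2=o(1).\tag{4}$$

We use the inequalities of Bernstein and Weyl, and the Eckart–Young theorem on best low-rank approximation. We also use the Davis–Kahan bound [8, Corollary 1]. It states that if an eigenvalue of a symmetric matrix is at distance $\delta>0$ from all the others, then a symmetric perturbation $E$ moves its suitably signed unit eigenvector by at most $2^{3/2}\|E\|_{op}/\delta$. In particular, $R_n-I$ and $\theta_0-\theta_*$ are $O_p(n^{-1/2})$.

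Fix $a$, and fix a compact $\mathcal D\subset\mathcal Y\times\mathcal H$ whose interior contains $\operatorname{supp}\omega\times\operatorname{supp}\chi$. Call $(\theta,R,\gamma)$ *admissible* if $R$ lies in a small closed ball about $I$ and one of the following holds:

- $\gamma=\circ$ and $\theta\in\Theta$;
- $\theta$ and $\gamma$ both lie in a small closed ball about $\theta_*$.

All bounds below are uniform over admissible values.

Let $m_R$ be the density of $(y,Rh)$. The population versions of $\hat g,\hat f,L$ are
$$g_{\theta,R}(y,v)=\int(\chi m_R)(y,v-\theta t,t)\,dt,\qquad f_{\theta,R}=\frac{g_{\theta,R}}{\int\omega g_{\theta,R}\,dy},$$
$$M(\theta,R,\gamma)=E\{\varpi_\gamma(y,Rh)\log f_{\theta,R}(y\mid\beta_\theta Rh)\}.$$
The function $g$ is jointly $C^{r+1}$ for $y\in\mathcal Y$. On the support of $\varpi_\gamma$ we have $g_{\theta,R}(y,\beta_\theta h)\ge c\,\ell_\theta(h)$, and this is bounded away from zero. For $\gamma=\circ$ that follows from compactness, and otherwise from $\ell_\gamma\ge1/a$.

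Finally, define
$$f_a=\frac{f}{E(\omega\mid v)},\qquad s_a=s-\frac{E(\omega s\mid v)}{E(\omega\mid v)},\qquad \xi_a=h^{(2)}-\frac{E(\chi h^{(2)}\mid v)}{E(\chi\mid v)},$$
$$S_a=\operatorname{vec}(s_a\xi_a^T),\qquad J_\gamma=E(\varpi_\gamma S_a^{\otimes2}),\qquad \Gamma=E(\varpi_{\theta_*}^2S_a^{\otimes2}),\qquad\Omega_a=J_{\theta_*}^{-1}\Gamma J_{\theta_*}^{-1}.$$
Here $\xi_a$ is needed only where $\chi>0$, and $s_a=\nabla_v\log f_a$.

## Appendix B: Proof of Proposition 1

We use Le Cam's two-point method and his averaging argument against superefficiency; for background on the latter see [9, Chapter 8].

Let $p=4n$, and let $u_i,\epsilon_i$ be standard normal. Take orthogonal vectors $k_1,k_2,k_3\in\{\pm1\}^p$ with first entries 1. All our examples have $y=c\beta_0h+\epsilon$ with $c\ge1$. The function in Condition (C4) of [3] is then $c^2(\beta_0-\beta)^T$, which has a unique, nondegenerate root. The moment and loading conditions are immediate.

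(a) Let $y=h_1+h_2+\epsilon$, with $h\in\mathbb R^3$. According to the reading of (C2), take $h$ standard normal, or uniform on a standardized cube with an edge parallel to $(1,1,0)$. Consider the two models
$$x=2k_1h_1+(1\pm n^{-2})k_2h_2+k_3h_3+u .$$
Ordering the loadings by length gives $\beta_0=(1,1,0)$ for the plus sign and $\beta_0=(1,0,1)$ for the minus sign. Even if $H$ is revealed, the Kullback–Leibler divergence between the two samples is $\tfrac12np(2n^{-2})^2\to0$. A consistent estimator would distinguish them, which is impossible.

(b) Let $h\sim N(0,I_2)$, $x=2k_1h_1+k_2h_2+u$, and
$$y=ch_1+2h_2+\epsilon,\qquad c\in[1,3/2].$$
Then $\theta_*=2/c$ and $T=c^2$, while the printed $T_0$ is $c^4Eh_2^4\ge c^2$.

Suppose (3) holds for every $c$. If the target is (1), first replace $\hat\beta$ by the renormalization of $\hat\beta R_n$. This map sends $\theta_0$ to $\theta_*$ and has derivative $1+o_p(1)$ nearby, so (3) then holds with target $\theta_*$. By the delta method, $\hat c=2/\hat\theta$ is asymptotically normal with variance at most $c^2/4\le9/16$. Thus, for standard normal $\mathcal N$ and every $c$,
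$$\lim P_c(\sqrt n|\hat c-c|\le1)\ge P(|\mathcal N|\le4/3).\tag{5}$$

Regress $y_i-2h_{i2}$ on $h_{i1}$, and condition on $H$, $X$ and the residual vector. Their joint law is free of $c$. Conditionally, $\hat c$ is a function of the regression coefficient $\bar c\sim N(c,1/N)$, where $N=\sum_ih_{i1}^2$.

Integrate over $c$ first. For each $\bar c\in[1,3/2]$, an interval of given length has the greatest Gaussian mass when centered at $\bar c$. The other values of $\bar c$ contribute at most $N^{-1/2}$ in total. Hence, conditionally,
$$\int_1^{3/2}P_c(\sqrt n|\hat c-c|\le1)\,dc\le\tfrac12P\big(|\mathcal N|\le\sqrt{N/n}\big)+N^{-1/2}.$$
Since $N/n\to1$ in probability, bounded convergence contradicts (5). ∎

## Appendix C: Lemmas

**Lemma 1 (population criterion).** *The point $\vartheta(R)$ maximizes $M(\cdot,R,\gamma)$, and $\partial_\theta^2M(\theta_*,I,\gamma)=-J_\gamma$. As $a\to\infty$, the matrices $J_\circ$, $J_{\theta_*}$ and $\Gamma$ tend to the nonsingular matrix $\mathcal I$. For large $a$, $\theta_*$ is the only maximizer of $M(\cdot,I,\circ)$.*

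*Proof.* At $\theta=\vartheta(R)$, the index $\beta_*h$ is constant on the fibers of $h\mapsto\beta_\theta Rh$. Hence $f_{\theta,R}(y\mid\beta_\theta Rh)=f_a(y\mid v)$ there. Both $\omega f_a$ and $\omega f_{\theta,R}$ are probability densities in $y$, so the Kullback–Leibler inequality, applied given $h$, proves the first claim.

Next,
$$g_{\theta,I}(y,\beta_\theta h)=\int(\chi\pi_h)(h^{(1)}+\theta t,h^{(2)}-t)\,f\{y\mid v+(\theta-\theta_*)t\}\,dt .$$
Its logarithmic derivative at $\theta_*$ is $s\xi_a^T$ plus a term free of $y$. Normalizing in $y$ gives
$$\partial_\theta\log f_{\theta,I}(y\mid\beta_\theta h)\big|_{\theta_*}=S_a.\tag{6}$$
Differentiating $\int\omega f_{\theta,I}(y\mid\beta_\theta h)\,dy=1$ twice now gives the Hessian.

Integration by parts against a test function of $v$, justified by $E|s|<\infty$, shows that $E(s\mid v)=0$. Hence $\sqrt{\omega\chi}\,S_a\to S$ almost surely. Weighted means minimize weighted squared deviations, so conditional independence gives
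$$E(\omega\chi|S_a|^2)=E\{E(\omega|s_a|^2\mid v)\,E(\chi|\xi_a|^2\mid v)\}\le E|S|^2\le\operatorname{tr}T .$$
Almost sure convergence with this norm bound implies convergence in $L^2$. All the weights tend boundedly to 1, so the three matrices tend to $\mathcal I$.

Suppose $s^TQ\xi=0$ almost surely for a matrix $Q$. Since $h$ has a density, $\operatorname{cov}(h^{(2)}\mid v)$ is nonsingular, so $s^TQ=0$ almost surely. Then $Q=0$ because $T$ is nonsingular. Thus $\mathcal I$ is nonsingular.

Finally, any maximizer $\theta$ of $M(\cdot,I,\circ)$ satisfies $f_{\theta,I}(y\mid\beta_\theta h)=f_a(y\mid\beta_*h)$ on the open set $\{\varpi_\circ>0\}$. Differentiating along $\ker\beta_\theta$ gives $s_a^T(\theta-\theta_*)=0$ there. So $J_\circ\operatorname{vec}(\theta-\theta_*)=0$, and $\theta=\theta_*$ for large $a$. ∎

Let $\check H=XB(B^TB)^{-1}=H+\mathcal E$. The rows $e_i^T$ of $\mathcal E$ are i.i.d., centered and independent of the $(y_j,h_j)$, with $E|e_i|^2=O(1/p)$. The first part of the next lemma is a mean-square form of expansions due to Bai and Ng; see [10, 11].

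**Lemma 2 (principal components).** *We have $\|\tilde H-\check HR_n^T\|_n=O_p(n^{-1}+p^{-1})$. Let $X_q$ be the best rank-$q$ approximation of $X$. For some $c>0$, with probability tending to one, all feasible $Z,A$ satisfy*
$$\|X-ZA^T\|_F^2-\|X-X_q\|_F^2\ge c\,np\,\|Z-\tilde H\|_n^2 .$$

*Proof.* Put $\nu=n^{-1}+p^{-1}$, $U_\perp=U-\mathcal EB^T$ and $N=U_\perp U_\perp^T/(np)$. Since $U_\perp B=0$,
$$XX^T/(np)=\check H\Sigma_p\check H^T/n+N .$$
We have $0\preceq N\preceq UU^T/(np)$ and $E\|UU^T\|_F^2\le C(n^2p+np^2)$, so $E\|N\|_F^2=O(\nu)$. Independence gives $E\|NH\|_F^2=qE\|N\|_F^2$. Therefore
$$\|N\check H\|_n\le\|NH\|_n+\|N\|_F\|\mathcal E\|_n=O_p(\nu).$$

Let $W=\check HR_n^T$. Since $H^T\mathcal E/n=O_p\{(np)^{-1/2}\}$, we have $W^TW/n=I+O_p(\nu)$. With the diagonal matrix $\Sigma_0=B_0^TB_0/p$, it follows that
$$\|XX^TW/(np)-W\Sigma_0\|_n=O_p(\nu).$$
By Weyl's inequality, the top $q$ eigenvalues of $XX^T/(np)$ tend to the distinct $\sigma_k$, and the others tend to 0. Expand column $k$ of $W/\sqrt n$ in an eigenbasis. Its component off the $k$th eigenvector is $O_p(\nu)$, and its length is $1+O_p(\nu)$. This proves the first claim.

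Write $X=X_q+X_\perp$ and $Y=ZA^T$. With probability tending to one, $X_q$ is also the best rank-$q$ approximation of $X_q+2X_\perp$. This means $4\langle X_\perp,Y\rangle\le\|Y-X_q\|_F^2$. Hence
$$\|X-Y\|_F^2-\|X_\perp\|_F^2=\|Y-X_q\|_F^2-2\langle X_\perp,Y\rangle\ge\tfrac12\|Y-X_q\|_F^2 .$$
If $\|Y-X_q\|_F\ge\sqrt{np}$, we are done. Otherwise apply Davis–Kahan to $X_qX_q^T$ and $YY^T$, whose ordered leading eigenvectors are the columns of $\tilde H/\sqrt n$ and $Z/\sqrt n$. It gives $\|Z-\tilde H\|_n\le C\|Y-X_q\|_F/\sqrt{np}$. ∎

The next lemma combines the small-error density expansion of Chesher [12] with a maximal coupling.

**Lemma 3 (coupling).** *On an enlarged probability space, there is an i.i.d. sample $\zeta_i$ from $P$ such that, with probability tending to one, $\zeta_i=(y_i,\check h_i)$ for every $i$ for which either point lies in $\mathcal D$.*

*Proof.* The density of $(y_i,\check h_i)$ is $E\,m(y,h-e_i)$. For $(y,h)\in\mathcal D$ and all $e$,
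$$|m(y,h-e)-m(y,h)+e^T\nabla_hm(y,h)|\le C|e|^2,$$
by Taylor's theorem for small $e$ and by boundedness otherwise. So the two densities differ by $O(1/p)$ on $\mathcal D$.

Collapse $\mathcal D^c$ to one point. Since $\inf_{\mathcal D}m>0$ and $P(\mathcal D^c)>0$, the collapsed laws have $\chi^2$ divergence $O(p^{-2})$. Their $n$-fold products have divergence $\{1+O(p^{-2})\}^n-1\to0$. Couple them maximally, and fill in the collapsed points from $P(\cdot\mid\mathcal D^c)$. ∎

For large $n$, the criterion $M_n(\theta,R,\gamma)=L_\gamma(\theta,\check HR^T)$ uses only points in $\mathcal D$. We may therefore compute it, and every sum in it, from the $\zeta_i$.

**Lemma 4 (kernel averages).** *Let $k$ be Lipschitz with compact support. Let $x$ range over a fixed compact Euclidean set and include $(y,v,\theta,R)$ among its coordinates. Let $c_n(\zeta,x)$ be nonrandom, zero for $\zeta\notin\mathcal D$, uniformly bounded and uniformly Lipschitz in $x$. Then*
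$$\frac1{nV}\sum_jc_n(\zeta_j,x)\,k\Big(\frac{y_j-y}{b_y},\frac{\beta_\theta R\check h_j-v}{b}\Big),$$
*computed from the $\zeta_j$, has bounded mean and deviates from it by $O_p(\eta)$, uniformly in $x$.*

*Proof.* This is an average of i.i.d. terms of size $O(1/V)$, each nonzero with probability $O(V)$. Its Lipschitz constant in $x$ is polynomial in $n$. Apply Bernstein's inequality on a grid of polynomial size. ∎

We record three consequences at $Z=\check HR^T$.

**(K1)** Every box with side $Cb_y$ in $y$ and sides $Cb$ in $v$ contains $O_p(nV)$ projected points from $\mathcal D$, uniformly. To see this, take $k$ above the indicator of the rescaled box.

**(K2)** Let $\bar g=E\hat g$ and $y\in\operatorname{supp}\omega$. Derivatives of $\hat g-\bar g$ of order $j\le2$ in $(v,\theta,R)$ are $O_p(\eta b^{-j})$. The function $\bar g$ is a kernel smoothing of $g$, so it has $r+1$ bounded derivatives. Its bias is $O(b^r+b_y^r)$ for $j\le1$ and $o(1)$ for $j=2$. By (4), derivatives of $\hat g-g$ are therefore $o_p(n^{-1/4})$ for $j\le1$ and $o_p(1)$ for $j=2$. Integrating in $y$ gives the same rates for $\hat\pi$.

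**(K3)** With $D_n=\partial_\theta(M_n-M)$,
$$|M_n-M|+|D_n|+|\partial_\gamma D_n|=o_p(n^{-1/4}),\qquad|\partial_{\theta,R}D_n|=o_p(1).$$
Indeed, (K2) lets us replace $\hat g$ by $g$ at these costs, since $\partial_\gamma$ acts only on the weight. What remains is a centered average of bounded Lipschitz functions. The same grid argument bounds it by $O_p\{(\log n/n)^{1/2}\}$.

**Lemma 5 (stability).** *With probability tending to one, $L_\gamma(\theta,\check HR^T+\Delta)$ is well defined whenever $\|\Delta\|_n\le2n^{-1/4}$. Uniformly over such $\Delta$, for $l=0,1$,*
$$|\partial_\theta^lL_\gamma(\theta,\check HR^T+\Delta)-\partial_\theta^lM_n(\theta,R,\gamma)|\le O_p(1)\,\big(\|\Delta\|_n+b^{-3}\|\Delta\|_n^2\big).$$

*Proof.* Follow the path $Z=\check HR^T+\lambda\Delta$, $0\le\lambda\le1$. Here $C$ denotes $O_p(1)$ quantities free of $\Delta$ and $\lambda$. Call row $j$ *live* if $z_j\in\operatorname{supp}\chi$ and $y_j$ is within kernel range of $\operatorname{supp}\omega$. Only live rows contribute.

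At most $n\|\Delta\|_n^2/b^2=o(nV)$ rows move by more than $b$. By (K1), each kernel window therefore contains at most $CnV$ live rows along the whole path. Cauchy–Schwarz gives
$$|\partial_\lambda\hat g(y,v)|\le C\|\Delta\|_n/(b\sqrt V)=o_p(1).$$
So $\hat g$ and $\hat\pi$ stay bounded and bounded away from zero wherever their logarithms are needed.

Write $\hat g_i=\hat g(y_i,\beta_\theta z_i)$ and $\varpi_i=\varpi_\gamma(y_i,z_i)$. We treat $F=n^{-1}\sum_i\varpi_i\log\hat g_i$. The term containing $\hat\pi$ is handled identically, including the use of Lemma 4, with $K_{b_y}(y_j-y)$ replaced by its integral against $\omega$ and $V$ replaced by $b^d$.

*Second derivative.* Let $Q_{ij}=(nV)^{-1}$ if rows $i,j$ are live and either lies in the other's kernel window, and let $Q_{ij}=0$ otherwise. This symmetric matrix has row sums at most $C$. Put $d_i^2=|\Delta_i|^2+\sum_jQ_{ij}|\Delta_j|^2$. For $(y_i,z_i)\in\operatorname{supp}\varpi_\gamma$ and $k\le2$,
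$$|\partial_\lambda^k\partial_\theta^l\hat g_i|\le Cb^{-k-l}\sum_jQ_{ij}(|\Delta_i|+|\Delta_j|)^k\le Cb^{-k-l}d_i^k .$$
The chain rule gives $|\partial_\lambda^2\partial_\theta^lF|\le Cb^{-3}n^{-1}\sum_id_i^2\le Cb^{-3}\|\Delta\|_n^2$.

*First derivative at $\lambda=0$.* The vector $n\,\partial F/\partial z_i$ is the value at $(y,z)=(y_i,z_i)$ of
$$\nabla_z\{\varpi_\gamma(y,z)\log\hat g(y,\beta_\theta z)\}+\frac1n\sum_j\frac{\varpi_j}{\hat g_j}\nabla_z\{\chi(z)K_{b_y}(y-y_j)\mathcal K_b(\beta_\theta z-\beta_\theta z_j)\}.$$
By (K2), the first term and its $\theta$-derivative are bounded by $C$.

In the second term and its $\theta$-derivative, replace $\hat g$ by $\bar g$. By (K1) and (K2), this costs $O_p(\eta/b^2)$. We are left with kernel averages that have nonrandom weights and at most two derivatives on the kernel. By Lemma 4, they lie within $O_p(\eta/b^2)$ of their means, uniformly in $(y,z)$. The means are bounded, because integration by parts moves the derivatives onto the smooth, compactly supported weighted density.

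Hence $|\partial_\lambda\partial_\theta^lF|\le Cn^{-1}\sum_i|\Delta_i|\le C\|\Delta\|_n$ at $\lambda=0$. Taylor's theorem completes the proof. ∎

## Appendix D: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** By Lemmas 2 and 5, with probability tending to one, the first objective is continuous on its closed feasible set. It is coercive in $A$ and the other variables are bounded, so a maximizer exists.

Let $\delta=\|\hat H-\tilde H\|_n$ and $\delta_0=\|\tilde H-\check HR_n^T\|_n=o_p(n^{-1/2})$. We claim that $\delta=o_p(n^{-1/2})$. This is immediate if $\sqrt n\tau_n\to0$, so suppose $wp/\sqrt n\to\infty$. Compare the maximizer with $(X^T\tilde H/n,\tilde H,\bar\theta)$. On the event $\delta>\delta_0$, Lemmas 2 and 5 give
$$c\,wp\,\delta^2\le L_\circ(\bar\theta,\hat H)-L_\circ(\bar\theta,\tilde H)\le O_p(1)(\delta+b^{-3}\delta^2).$$
Since $b^{-3}=o(wp)$, we get $\delta\le\delta_0+O_p\{1/(wp)\}$, as claimed. Applying Lemma 5 again,
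$$\partial_\theta^lL_\gamma(\theta,\hat H)=\partial_\theta^lM_n(\theta,R_n,\gamma)+o_p(n^{-1/2}),\qquad l=0,1.\tag{7}$$

By (7) and (K3), $L_\circ(\cdot,\hat H)$ converges uniformly to $M(\cdot,I,\circ)$. Lemma 1 gives $\bar\theta\to\theta_*$ in probability. Since $\partial_\theta M(\theta_0,R_n,\gamma)=0$, the first-order condition reads
$$0=-\{J_\circ+o_p(1)\}\operatorname{vec}(\bar\theta-\theta_0)+o_p(n^{-1/4}).$$
This gives the rate of $\bar\theta$. With probability tending to one, the second step then maximizes a continuous function over an admissible ball. So $\hat\theta$ exists and is consistent. ∎

**Proof of Theorem 2.** On the second-step ball, (7), (K3) and Lemma 1 give
$$\partial_\theta L_{\bar\theta}(\theta,\hat H)=-\{J_{\theta_*}+o_p(1)\}\operatorname{vec}(\theta-\theta_0)+D_n(\theta,R_n,\bar\theta)+o_p(n^{-1/2}).$$
Both $D_n$ and $\bar\theta-\theta_0$ are $o_p(n^{-1/4})$. So, with probability tending to one, this gradient points inward on the boundary and vanishes at $\hat\theta$.

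By (K3) and the mean value theorem,
$$D_n(\hat\theta,R_n,\bar\theta)=D_n(\theta_*,I,\theta_*)+o_p(|\hat\theta-\theta_0|+n^{-1/2}).$$
Let $P_n$ be the empirical law of the $\zeta_i$, and put $\varpi=\varpi_{\theta_*}$. Let $\hat S=\partial_\theta\log\hat f(y\mid\beta_\theta h)$ be the total derivative at $(\theta,R)=(\theta_*,I)$. Then $D_n(\theta_*,I,\theta_*)=P_n(\varpi\hat S)$, and so
$$\{J_{\theta_*}+o_p(1)\}\operatorname{vec}(\hat\theta-\theta_0)=P_n(\varpi\hat S)+o_p(n^{-1/2}).\tag{8}$$
It remains to replace $\hat S$ by $S_a$. Below, $P$ integrates over a new observation with the sample held fixed.

*The bias.* Differentiating $\int\omega\hat f(y\mid\beta_\theta h)\,dy=1$ gives $P(\varpi\hat S\hat f/f_a)=0$, because $f/f_a$ is free of $y$. Also, $E(\chi\xi_a\mid y,v)=0$ and $\rho_{\theta_*}$ depends only on $v$. Thus $P\{\varpi S_a\psi(y,v)\}=0$ for every bounded $\psi$. Together with (6) and (K2), these identities give
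$$P\{\varpi(\hat S-S_a)\}=P\{\varpi(\hat S-S_a)(1-\hat f/f_a)\}=o_p(n^{-1/2}).$$
This is the double robustness underlying [5], expressed for the kernel likelihood.

*The fluctuation.* Let $\hat G(\zeta)$ collect $\hat g$, $\hat\pi$ and their total $\theta$-derivatives at $\zeta=(y,h)$. Let $\bar G$ be its mean and $G$ its limit. Since $\hat S$ is a smooth function of $\hat G$, (K2) gives
$$\varpi(\hat S-S_a)=\Lambda(\bar G-G)+\Lambda(\hat G-\bar G)+o_p(n^{-1/2})$$
uniformly, where $\Lambda(\zeta)$ is bounded and nonrandom. Apply $P_n-P$. The first term contributes $o_p(n^{-1/2})$ by Chebyshev's inequality.

The second contributes $n^{-2}\sum_{i,j}\kappa(\zeta_i,\zeta_j)$, where $\kappa$ is centered in each argument and $|\kappa|\le C/(bV)$. Off-diagonal terms belonging to different unordered pairs are uncorrelated. The whole expression, including its diagonal, therefore has $L^2$ norm $O\{1/(nbV)\}=o(n^{-1/2})$.

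Thus $P_n(\varpi\hat S)=P_n(\varpi S_a)+o_p(n^{-1/2})$, with $P(\varpi S_a)=0$. Equation (8) and the central limit theorem give the limit $N(0,\Omega_a)$. Lemma 1 gives $\Omega_a\to\mathcal I^{-1}$.

Finally, let $\varepsilon_n(a)$ be the bounded-Lipschitz distance between the law of $\sqrt n\operatorname{vecl}(\hat\beta-\beta_0)$ and $N(0,\Omega_a)$. It tends to zero for each $a\ge a_0$, say. A diagonal choice gives $a_n^*\to\infty$ with $\max_{a_0\le a\le a_n^*}\varepsilon_n(a)\to0$, which proves the last assertion. ∎
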